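# Algebraic and one-parameter characterizations of stable Farkas' lemma and cone-convex duality in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a proper lower semicontinuous convex function on a Banach space and a continuous cone-convex constraint with values in a normed space, feasible at a point where the function is finite. Jeyakumar and Lee characterized the stable Farkas lemma for such data by weak\* closedness of the set of inequalities that have multipliers. We replace this condition by a purely algebraic one: the set is closed along lines, and its affine hull has finite codimension in that of all valid inequalities. No interior point, multiplier bound or closed affine hull is assumed. We also show that the stable Farkas lemma is equivalent to closedness along entire curves alone. For a fixed objective, lines or polynomial curves suffice for all such constraints exactly when the affine hull of the domain of its conjugate has finite codimension. Characterizations of stable duality follow for cone-convex and conic linear programs.

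**Keywords** Stable Farkas lemma · Stable duality · Linearly closed sets · Entire curves · Cone programming

**Mathematics Subject Classification** 90C25 · 90C46 · 90C48 · 46A55

## 1 Introduction

Duality in convex optimization depends on certifying valid inequalities by multipliers. For finitely many linear constraints, Farkas' lemma always supplies a certificate. For a cone-convex system $-g(x)\in S$ and a convex function $f$ on a space $X$, a certificate may fail to exist. Following Jeyakumar and Lee [7], one says that the *stable Farkas lemma* holds if, for all $x^*\in X^*$ and $\alpha\in\mathbb R$,

$$[-g(x)\in S\Rightarrow f(x)\ge x^*(x)+\alpha]\iff(\exists\lambda\in S^+)(\forall x\in X)\ f(x)+(\lambda\circ g)(x)\ge x^*(x)+\alpha. \tag{1}$$

Let $C$ be the set of pairs $(x^*,-\alpha)$ satisfying the left side of (1), and $D$ the set of those satisfying the right side. The main theorem of [7] states that $D=C$ if and only if

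$$D=\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$$

is weak\* closed.

This theorem has been carried over to locally convex spaces and to infinite systems without lower semicontinuity [1,3]. The criterion remains a weak\* closedness condition or an identity between epigraphs; see [2, Proposition 16] for a recent form. Certificates for a single inequality can be characterized by norm estimates [10,13], and uniform bounds on multipliers are a classical sufficient condition for closedness [5]. In finite dimensions, there are facial criteria for conic linear systems [11,12].

The work closest in aim to ours is that of Khanh, Khoa and Mo [9], who seek Farkas lemmas for conic linear programs without topology. Their necessary and sufficient condition is the analogue of the identity $D=C$. They also show that the algebraic closure of the smaller set lies in the larger one, and give a sufficient condition using algebraic interior points. It is classical that a convex set which is closed along lines is closed if it is finite-dimensional or has interior points [4]. In general, $D$ has neither property.

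Our purpose is to show that the weak\* topology can nevertheless be removed from the criterion. We keep the hypotheses of [7] and add that $X$ is complete. We prove that each of the following is then equivalent to the stable Farkas lemma:

- $D$ is closed along lines, and $\operatorname{aff}D$ has finite codimension in $\operatorname{aff}C$.
- Every entire curve $z(t)$ that lies in $D$ for $0\le t<1$ has $z(1)\in D$.

The first condition involves no topology on $X^*$ and no estimate for multipliers. It extends to convex systems the classical fact that an operator range of finite codimension is closed [8]. For general convex sets the corresponding statement is false, even in Hilbert space. The second condition concerns one real parameter and needs no side condition.

We also determine the objectives $f$ for which lines, or polynomial curves, give a correct test for every constraint. They are exactly those for which $\operatorname{aff}\operatorname{dom}f^*$ has finite codimension in $X^*$. Completeness cannot be omitted: both criteria above fail in every incomplete normed space.

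Section 2 fixes notation and proves a compactness lemma. Section 3 contains the characterizations and shows that they are sharp. Section 4 treats stable Lagrangian duality, and Sect. 5 specializes the results to cone programs.

## 2 Preliminaries

All spaces are real. Unless stated otherwise, $X$ is a Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with conjugate $f^*$. A constraint $(Y,S,g)$ is *admissible* if

- $Y$ is a normed space and $S\subset Y$ is a closed convex cone;
- $g:X\to Y$ is continuous and $S$-convex;
- $A:=g^{-1}(-S)$ meets $\operatorname{dom}f$.

We write $S^+$ for the cone of functionals in $Y^*$ that are nonnegative on $S$, and $\delta_A$ for the indicator function of $A$.

Let $Z:=X^*\times\mathbb R$ be the dual of $X\times\mathbb R$, with norm $\max\{\|x^*\|,|r|\}$ and closed balls $B(z,\rho)$. We call $\lambda\in S^+$ a *multiplier* for $z=(x^*,r)$ if

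$$f(x)+(\lambda\circ g)(x)\ge x^*(x)-r\qquad\forall x\in X. \tag{2}$$

Thus $D$ is the set of points having a multiplier, and $C=\operatorname{epi}(f+\delta_A)^*$. Both sets are convex, $C$ is $w^*$-closed, and

$$\emptyset\ne\operatorname{epi}f^*\subset D\subset C.$$

By [7, Theorems 3.1 and 4.1], the identity $D=C$, the $w^*$-closedness of $D$, and the *stable duality* property

$$\inf_{x\in A}\{f(x)-x^*(x)\}=\max_{\lambda\in S^+}\inf_{x\in X}\{f(x)+(\lambda\circ g)(x)-x^*(x)\}\qquad\forall x^*\in X^* \tag{3}$$

are equivalent.

A convex set $M$ is *linearly closed* if its intersection with every line is closed in that line. Equivalently, $z\in M$ whenever a half-open segment $[w,z)$, $w\neq z$, lies in $M$. A finite-dimensional convex set is linearly closed if and only if it is closed [4]. For nonempty convex $M$, the subspace parallel to the affine hull $\operatorname{aff}M$ is $\bigcup_{n\ge1}n(M-M)$. Affine hulls and codimensions are always algebraic.

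We use two standard facts [14].

- A convex subset of $Z$ is $w^*$-closed if its intersections with all closed balls about a fixed point are $w^*$-closed (the Krein–Šmulian theorem).
- If $U\subset Z$ is nonempty, convex, symmetric and $w^*$-compact, then $E_U:=\bigcup_n nU$ is a Banach space with closed unit ball $U$. Its norm topology is finer than the $w^*$-topology.

The following lemma will take the place of an interior point assumption. Its first step adapts the classical convex series technique; compare [6].

**Lemma 2.1** *Let $M\subset Z$ be convex, linearly closed, and a countable union of $w^*$-closed sets. Suppose that*

$$M-M\subset c(K-K)$$

*for some $c>0$ and some nonempty $w^*$-compact convex set $K\subset M$. Then $M$ is $w^*$-compact.*

*Proof* After a translation, $0\in K$. Put $U=K-K$ and denote the norm of $E_U$ by $|\cdot|$. Then $K\subset U$ and $M\subset cU$.

*Step 1: $M$ is closed in $E_U$.* Let $z$ be in the closure of $M$ in $E_U$. For $n\ge1$, choose $z_n\in M$ and $a_n,b_n\in K$ with

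$$z-z_n=4^{-n}(a_n-b_n).$$

The set $K$ is bounded, closed and convex in $E_U$, so $b:=\sum_{n\ge1}2^{-n}b_n\in K$. Replacing the single term $b_n$ by $a_n$ shows that $b_n':=b+2^{-n}(a_n-b_n)\in K$. Hence

$$\frac{z+2^{-n}b}{1+2^{-n}}=\frac{z_n+2^{-n}b_n'}{1+2^{-n}}\in M\qquad\forall n\ge1.$$

These points tend to $z$ along one line, so $z\in M$.

*Step 2: $M$ is $w^*$-closed.* Suppose that $z\notin M$ lies in the $w^*$-closure of $M$. Then $z\in cU$. For $y\in M$, define

$$\tau(y):=\max\{t\in[0,1]\mid y+t(z-y)\in M\}<1,\qquad \pi(y):=y+\tau(y)(z-y).$$

We have $\pi(y)\in M$ and $\tau(\pi(y))=0$.

If $y_k\to y$ in $(M,|\cdot|)$ and $\tau(y_k)\to t$, then $y+t(z-y)\in M$ by Step 1. Thus $\tau$ is upper semicontinuous, and

$$G:=\{y\in M\mid\tau(y)=0\}=\bigcap_{k\ge1}\{y\in M\mid\tau(y)<1/k\}$$

is a nonempty $G_\delta$ subset of the complete metric space $(M,|\cdot|)$. So $G$ is a Baire space.

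Write $M=\bigcup_nF_n$ with each $F_n$ $w^*$-closed. The sets $F_n\cap G$ are closed in $G$. Hence there exist $n$, $v\in G$ and $\delta>0$ such that

$$\{y\in G\mid |y-v|<\delta\}\subset F_n.$$

For $y\in M$ we have $|\pi(y)-v|\le|y-v|+2c\,\tau(y)$. The right side tends to $0$ as $|y-v|\to0$, because $\tau$ is upper semicontinuous and $\tau(v)=0$. Since $M$ is bounded in $E_U$, there is therefore $s\in(0,1)$ such that

$$\pi\big(v+s(y-v)\big)\in F_n\qquad\forall y\in M. \tag{4}$$

Take a net $(y_i)$ in $M$ that $w^*$-converges to $z$. Passing to a subnet, assume that $\tau(v+s(y_i-v))\to t\in[0,1]$. Taking the $w^*$-limit in (4) gives

$$v+\big(s+t(1-s)\big)(z-v)\in F_n\subset M.$$

Thus $\tau(v)\ge s>0$, which contradicts $v\in G$. So $M$ is a $w^*$-closed subset of the $w^*$-compact set $cU$. □

## 3 Algebraic and one-parameter characterizations of stable Farkas lemma

This section contains the main theorem and the results showing that it is sharp. For an admissible constraint, define

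$$\mu(z):=\inf\{\|\lambda\|\mid\lambda\text{ is a multiplier for }z\},\qquad z\in Z,$$

so that $D=\{z\mid\mu(z)<\infty\}$.

By (2), the pairs $(z,\lambda)$ in which $\lambda$ is a multiplier for $z$ form a convex set $\Gamma$, closed in the product of the $w^*$-topologies. Closed balls of $Y^*$ are $w^*$-compact, so the infimum is attained for $z\in D$. The set $\{\mu\le s\}$ is then the projection of $\Gamma\cap(Z\times\{\|\lambda\|\le s\})$ along a compact factor, and is $w^*$-closed. Hence *$\mu$ is convex and $w^*$-lower semicontinuous*. In particular, the intersection of $D$ with any closed ball is a countable union of $w^*$-closed sets.

**Theorem 3.1** (Stable Farkas Lemma) *Let $X$ be a Banach space, let $f$ be proper, lower semicontinuous and convex, and let $(Y,S,g)$ be admissible. Fix any summable sequence $(\varepsilon_k)_{k\ge1}$ of positive numbers. The following are equivalent.*

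(i) *The equivalence* (1) *holds for all $x^*\in X^*$ and $\alpha\in\mathbb R$.*

(ii) *$D$ is $w^*$-closed.*

(iii) *$D$ is linearly closed, and $\operatorname{aff}D$ has finite codimension in $\operatorname{aff}C$.*

(iv) *$D$ is linearly closed, and $\mu$ is bounded on $D\cap B(\bar z,\rho)$ for some $\bar z\in D$ and $\rho>0$.*

(v) *If $z(t)=\sum_{k\ge0}t^kz_k$, where $z_k\in Z$ and $\|z_k\|\le\varepsilon_k$ for $k\ge1$, and if $z(t)\in D$ for $0\le t<1$, then $z(1)\in D$.*

*Proof* The equivalence of (i) and (ii) is [7, Theorem 3.1]. If they hold, then $D=C$ is closed, and (iii) and (v) follow. We prove (iii) ⇒ (ii) and (v) ⇒ (iv) ⇒ (ii).

[(iii) ⇒ (ii)] Fix $\bar z\in D$ and $R>0$. Put

$$M=D\cap B(\bar z,R),\qquad N=C\cap B(\bar z,R),\qquad K_n=\{z\in B(\bar z,R)\mid\mu(z)\le\mu(\bar z)+n\}.$$

The sets $N$ and $K_n$ are nonempty, convex and $w^*$-compact, and the $K_n$ increase to $M$. By convexity, $\operatorname{aff}M=\operatorname{aff}D$ and $\operatorname{aff}N=\operatorname{aff}C$. So the subspace

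$$L:=\bigcup_n n(M-M)=\bigcup_n n(K_n-K_n)$$

has finite codimension in the Banach space $E:=E_{N-N}$.

Choose a finite-dimensional subspace $F$ with $E=L\oplus F$ algebraically, and let $B_F$ be its closed unit ball. Then

$$E=\bigcup_n n(K_n-K_n+B_F).$$

Each set in this union is convex, symmetric and $w^*$-compact, hence closed in $E$. By Baire's theorem, one of them is a neighbourhood of $0$ in $E$. Thus

$$N-N\subset c(K_n-K_n+B_F)$$

for some $n$ and $c>0$. Since $M-M\subset(N-N)\cap L$, $K_n-K_n\subset L$ and $L\cap F=\{0\}$, we obtain $M-M\subset c(K_n-K_n)$.

By Lemma 2.1, $M$ is $w^*$-compact. As $R$ was arbitrary, the Krein–Šmulian theorem gives (ii).

[(v) ⇒ (iv)] Suppose that $[w,z)\subset D$. Moving $w$ towards $z$, we may assume $\|z-w\|\le\varepsilon_1$. Applying (v) to $w+t(z-w)$ gives $z\in D$. So $D$ is linearly closed.

Suppose that $\mu$ is unbounded on $D\cap B(z,\rho)$ for all $z\in D$ and $\rho>0$. Fix $w_0\in D$ and put $m=\mu(w_0)$. We construct points $w_k\in D$ and radii $0<\rho_k\le\varepsilon_{k+1}$ such that the balls $B(w_k,\rho_k)$ decrease and

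$$\mu(w_k)=m+k,\qquad \mu>m+k-1\ \text{ on }B(w_k,\rho_k). \tag{5}$$

Lower semicontinuity provides $\rho_0$. Given $w_k$ and $\rho_k$, choose $v\in D\cap B(w_k,\rho_k/2)$ with $\mu(v)>m+k+1$. On the segment $[w_k,v]$, the function $\mu$ is finite, convex and lower semicontinuous, hence continuous. It therefore takes the value $m+k+1$ at some point $w_{k+1}$ of that segment. Any sufficiently small $\rho_{k+1}\le\min\{\rho_k/2,\varepsilon_{k+2}\}$ completes the step.

Put $z_0=w_0$ and $z_k=w_k-w_{k-1}$ for $k\ge1$, so that $\|z_k\|\le\rho_{k-1}\le\varepsilon_k$. Let $z(t)=\sum_kt^kz_k$. The point $z(1)=\lim_kw_k$ belongs to every ball $B(w_k,\rho_k)$. By (5), $\mu(z(1))=\infty$, that is, $z(1)\notin D$.

For $0\le t<1$, Abel summation gives

$$\sum_{k=0}^nt^kz_k=(1-t)\sum_{k=0}^{n-1}t^kw_k+t^nw_n.$$

The right side is a convex combination of $w_0,\dots,w_n$. By (5), the value of $\mu$ there is at most $m+\sum_{k=1}^nt^k$. Lower semicontinuity yields

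$$\mu(z(t))\le\mu(w_0)+\frac{t}{1-t},\qquad0\le t<1. \tag{6}$$

Hence $z(t)\in D$ for $0\le t<1$, contradicting (v).

[(iv) ⇒ (ii)] Let $s$ bound $\mu$ on $K:=D\cap B(\bar z,\rho)$. Then $K=\{\mu\le s\}\cap B(\bar z,\rho)$ is convex and $w^*$-compact. For $R\ge\rho$, the set $M=D\cap B(\bar z,R)$ satisfies

$$\bar z+(\rho/R)(M-\bar z)\subset K\subset M.$$

So $M-M\subset(R/\rho)(K-K)$. Lemma 2.1 and the Krein–Šmulian theorem give (ii). □

With $\varepsilon_k=1/k!$, all curves in (v) are entire. This gives the second criterion of the introduction.

**Example 3.1** Linear closedness cannot be dropped from (iii) or (iv). Let $X=Y=\mathbb R$, $S=\mathbb R_+$, $f=0$ and $g(x)=x^2$. Then

$$C=\mathbb R\times\mathbb R_+,\qquad D=\{(u,r)\mid r>0\}\cup\{(0,0)\}.$$

The affine hulls agree, and $\mu(u,r)=u^2/(4r)$ is bounded near $(0,1)$, but $D\ne C$. □

**Example 3.2** The implication (iii) ⇒ (ii) is not a general property of convex sets. In the Hilbert space $\ell_2$ with unit vectors $e_0,e_1,\dots$, write $s(u)=\sum_{k\ge1}u_k$ for $u\ge0$, and put

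$$H_0=\{u\ge0\mid s(u)\le u_0\},\qquad H=\{u\in H_0\mid u_0\le2s(u)\}.$$

The convex cone $H_0$ is closed. The convex cone $H$ is linearly closed, since it is defined within the subspace $\ell_1$ by non-strict linear inequalities. The two cones coincide within distance $1/4$ of their common point $e_0+e_1$. So $H$ has the same affine hull as $H_0$, and hence as its own closure. Yet $e_0+\frac1n(e_1+\dots+e_n)\in H$ converges to $e_0\notin H$. □

**Example 3.3** Completeness is necessary. Let $X$ be any incomplete normed space, and let $\hat x\notin X$ be a point of its completion. Take $f=0$, $Y=\mathbb R$, $S=\mathbb R_+$ and $g(x)=\operatorname{dist}(x,\mathbb R_+\hat x)$. Then $A=\{0\}$ and $C=X^*\times\mathbb R_+$.

If $u\in X^*$ satisfies $u\le\lambda g$, then its continuous extension has $u(\hat x)\le0$. Conversely, $u(\hat x)\le0$ implies $u\le\|u\|g$. As $g$ is sublinear,

$$D=\{u\in X^*\mid u(\hat x)\le0\}\times\mathbb R_+,$$

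and $\mu(u,r)\le\|u\|$ on $D$. Statements (iii), (iv) and (v) hold, while (i) fails. □

Theorem 3.1 shows that the stable Farkas lemma can fail in only two ways.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, exactly one of the following holds.*

(a) *$D=C$.*

(b) *There are $w\in D$ and $z\in C\setminus D$ with $[w,z)\subset D$.*

(c) *$D$ is linearly closed, $\operatorname{aff}D$ has infinite codimension in $\operatorname{aff}C$, and $D$ is meagre in itself for the norm topology.*

*In case* (c), *every $w_0\in D$ is the initial point of a curve with coefficients as in* (v) *that satisfies* (6) *and has $z(1)\in C\setminus D$.*

*Proof* The cases are mutually exclusive. If (a) and (b) fail, then $D$ is linearly closed, so the second conditions in (iii) and (iv) both fail. In particular, the closed sets $\{\mu\le n\}$, which cover $D$, have empty interior relative to $D$. This gives (c). The curve was constructed in the proof of (v) ⇒ (iv), and its end point lies in $C$ because $C$ is closed. □

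We next identify the objectives for which case (c) never occurs. The biorthogonal construction in the proof follows a standard device from the theory of strictly singular operators; compare [8].

**Theorem 3.2** *Let $f$ be a proper lower semicontinuous convex function on a Banach space $X$. The following are equivalent.*

(i) *$\operatorname{aff}\operatorname{dom}f^*$ has finite codimension in $X^*$.*

(ii) *For every admissible constraint, the stable Farkas lemma holds if and only if $D$ is linearly closed.*

(iii) *For every admissible constraint, the stable Farkas lemma holds if and only if each polynomial curve $z(t)$ with $z([0,1))\subset D$ has $z(1)\in D$.*

*If* (i) *fails, then* (ii) *and* (iii) *fail for an affine constraint with $Y=\ell_2$ and $S=\{0\}$.*

*Proof* [(ii) ⇔ (iii)] A polynomial curve lies in a finite-dimensional subspace. If $D$ is linearly closed, its intersection with that subspace is closed. Since segments are polynomial curves, the two tests on $D$ are equivalent.

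[(i) ⇒ (ii)] The inclusion $\operatorname{epi}f^*\subset D$ shows that $\operatorname{aff}D$ has finite codimension in $Z$, and hence in $\operatorname{aff}C$. Apply Theorem 3.1.

[(ii) ⇒ (i)] Suppose that the subspace $V$ parallel to $\operatorname{aff}\operatorname{dom}f^*$ has infinite codimension. Fix $\bar u\in\operatorname{dom}f^*$ and put

$$K=\{u\in X^*\mid\|u-\bar u\|\le1,\ f^*(u)\le f^*(\bar u)+1\},\qquad Q=K-K.$$

Then $Q$ is convex, symmetric and $w^*$-compact, and $V=\bigcup_nnQ$. Let $q(x)=\max_{u\in Q}u(x)$, a continuous seminorm on $X$.

No closed subspace $N\subset X$ of finite codimension admits an estimate $\|x\|\le\kappa q(x)$ for all $x\in N$. Otherwise, by the Hahn–Banach theorem, the restriction to $N$ of any $x^*\in X^*$ would extend to a functional dominated by $\kappa\|x^*\|q$. By separation, that extension would lie in $\kappa\|x^*\|Q$. This would give $X^*=V+N^\perp$, with $N^\perp$ finite-dimensional.

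We now construct $x_m\in X$ and $\varphi_m\in X^*$, $m\ge1$, with

$$\varphi_i(x_m)=\delta_{im},\qquad\|\varphi_m\|\le2^{-m},\qquad q(x_m)\le1/m.$$

Given the first $m-1$ pairs, $Px:=x-\sum_{i<m}\varphi_i(x)x_i$ is a bounded projection onto $N=\bigcap_{i<m}\ker\varphi_i$. By the preceding paragraph, there is $x_m\in N$ with $\|x_m\|=2^m\|P\|$ and $q(x_m)\le1/m$. Choose $\psi\in X^*$ with $\psi(x_m)=1$ and $\|\psi\|=1/\|x_m\|$, and set $\varphi_m=\psi\circ P$.

Partition the positive integers into infinite sets $I_1,I_2,\dots$, and put $u_j=\sum_{m\in I_j}\varphi_m$. Then $u_j\ne0$ and $\sum_j\|u_j\|\le1$. So $Tx=(u_j(x))_j$ defines a bounded operator $T:X\to\ell_2$. For $a\in\ell_2$ and $m\in I_j$, we have $(T^*a)(x_m)=a_j$. On the other hand, $v(x_m)\to0$ for every $v\in V$. Hence

$$T^*a\in V\ \Longrightarrow\ a=0. \tag{7}$$

Choose $\bar x\in\operatorname{dom}f$, and let $g(x)=T(x-\bar x)$ and $S=\{0\}$. This constraint is admissible. Put $Ja=(T^*a,(T^*a)(\bar x))$. By (2), $a\in\ell_2$ is a multiplier for $z$ exactly when $z-Ja\in\operatorname{epi}f^*$.

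By (7), each point $z$ of the affine space $W=\operatorname{aff}\operatorname{epi}f^*+J(\ell_2)$ determines a unique $a(z)$ with $z-Ja(z)\in\operatorname{aff}\operatorname{epi}f^*$. The map $z\mapsto a(z)$ is affine. Therefore

$$D=\{z\in W\mid z-Ja(z)\in\operatorname{epi}f^*\}$$

is linearly closed, and $\mu(z)=\|a(z)\|$ on $D$.

Let $e_j$ be the unit vectors of $\ell_2$. For any $z\in D$, the points $z+\|u_j\|^{-1/2}Je_j\in D$ converge to $z$, while $\mu$ tends to infinity along them. So Theorem 3.1(iv) fails, and with it the stable Farkas lemma. □

**Remark 3.1** For $f=0$ we have $\operatorname{dom}f^*=\{0\}$. Thus polynomial curves give an insufficient test in every infinite-dimensional Banach space. By Theorem 3.1, power series always suffice, however fast their coefficients are required to decay.

## 4 Stable Lagrangian duality

We now express the criteria through the primal and dual optimal values

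$$p(x^*)=\inf_{x\in A}\{f(x)-x^*(x)\},\qquad d(x^*)=\sup_{\lambda\in S^+}\inf_{x\in X}\{f(x)+(\lambda\circ g)(x)-x^*(x)\}.$$

They satisfy $d\le p<+\infty$. Write $\operatorname{dom}p$ and $\operatorname{dom}d$ for the sets on which they are finite.

**Theorem 4.1** (Stable Duality) *Under the hypotheses of Theorem 3.1, the following are equivalent.*

(i) *Stable duality* (3) *holds.*

(ii) *The dual supremum is attained whenever it is finite, $d$ is upper semicontinuous on every line, and $\operatorname{aff}\operatorname{dom}d$ has finite codimension in $\operatorname{aff}\operatorname{dom}p$.*

(iii) *The dual supremum is attained whenever it is finite, and $t\mapsto d(x^*(t))$ is upper semicontinuous for every entire curve $x^*(\cdot):\mathbb R\to X^*$.*

*Proof* If (i) holds, then $d=p$. This function is an infimum of continuous affine functions, so (ii) and (iii) follow.

Conversely, dual attainment gives

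$$D=\{(x^*,r)\mid d(x^*)\ge-r\}.$$

Under (ii), this set is linearly closed. Moreover, $\operatorname{aff}D=(\operatorname{aff}\operatorname{dom}d)\times\mathbb R$ and $\operatorname{aff}C=(\operatorname{aff}\operatorname{dom}p)\times\mathbb R$. So Theorem 3.1(iii) holds. Under (iii), the same description of $D$ gives Theorem 3.1(v) with $\varepsilon_k=1/k!$. In either case $D=C$, which is equivalent to (3). □

**Remark 4.1** The codimension requirement in (ii) is automatic when $f$ satisfies Theorem 3.2(i). This covers the following cases:

- $X$ is finite-dimensional.
- $f\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$, since $\operatorname{dom}f^*$ then contains a ball.
- $\operatorname{dom}f$ lies in a convex cone $K$ with $K^+-K^+=X^*$, since then $\operatorname{dom}f^*-K^+\subset\operatorname{dom}f^*$.

In these cases, stable duality is equivalent to dual attainment together with upper semicontinuity of $d$ on lines.

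## 5 Stable duality in cone programming

Let $K\subset X$ and $S\subset Y$ be closed convex cones, let $T:X\to Y$ be bounded and linear, and let $b\in Y$. For $c\in X^*$, consider the program

$$\text{(CP)}\qquad\text{Minimize }c(x)\quad\text{subject to }x\in\Omega:=\{x\in K\mid Tx-b\in S\}.$$

For $\alpha\in\mathbb R$, denote by $\Sigma(c,\alpha)$ the system

$$\lambda\in S^+,\qquad c-T^*\lambda\in K^+,\qquad\lambda(b)\ge\alpha.$$

Let $P:=K^++T^*(S^+)$ be the cone of costs for which the dual program is feasible.

**Theorem 5.1** *Let $X$ be a Banach space, let $Y$ be a normed space, and suppose that $\Omega\ne\emptyset$. The following are equivalent.*

(i) *For all $c\in X^*$ and $\alpha\in\mathbb R$, one has $c\ge\alpha$ on $\Omega$ if and only if $\Sigma(c,\alpha)$ is solvable.*

(ii) *For every $c\in X^*$ that is bounded below on $\Omega$,*

$$\inf_{x\in\Omega}c(x)=\max\{\lambda(b)\mid\lambda\in S^+,\ c-T^*\lambda\in K^+\}.$$

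(iii) *Both of the following hold:*

- (a) *every $c\in X^*$ that is bounded below on $\Omega$ belongs to $P-P$;*
- (b) *if $c\in X^*$, $e\in P$, $\alpha\in\mathbb R$, and $\Sigma(c+\varepsilon e,\alpha-\varepsilon)$ is solvable for all $\varepsilon>0$, then $\Sigma(c,\alpha)$ is solvable.*

*Proof* The equivalence of (i) and (ii) follows from weak duality, on taking $\alpha=\inf_\Omega c$.

[(i) ⇒ (iii)] By (i), every cost that is bounded below on $\Omega$ lies in $P$, which gives (a). The hypothesis of (b) gives $c+\varepsilon e\ge\alpha-\varepsilon$ on $\Omega$. Let $\varepsilon\downarrow0$ and apply (i).

[(iii) ⇒ (i)] Take $f=\delta_K$ and $g(x)=b-Tx$. Then

$$-C=\{(c,\alpha)\mid c\ge\alpha\text{ on }\Omega\},\qquad -D=\{(c,\alpha)\mid\Sigma(c,\alpha)\text{ is solvable}\}.$$

The convex cone $-D$ spans $(P-P)\times\mathbb R$, so (a) gives $\operatorname{aff}D=\operatorname{aff}C$.

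Suppose that $[w,z)\subset-D$, with $z=(c,\alpha)$. Then $z+\varepsilon w\in-D$ for all $\varepsilon>0$. This property survives multiplying $w$ by a positive number, so we may assume that $w=(e,\beta)$ with $e\in P$ and $\beta\ge-1$. Hence $\Sigma(c+\varepsilon e,\alpha-\varepsilon)$ is solvable for all $\varepsilon>0$, and (b) gives $z\in-D$. Thus $D$ is linearly closed, and Theorem 3.1 yields (i). □

**Remark 5.1** The dual cone spans the dual space for the positive cone of a Banach lattice, for the second-order cone over a Hilbert space, and for the positive semidefinite cone in the space of bounded self-adjoint operators.

If $K$ is such a cone, then (a) is automatic, and (b) alone characterizes stable duality. If $S$ is such a cone and $K=X$, then (a) asks only that $T^*\lambda=c$ have a solution $\lambda\in Y^*$, with no sign restriction, whenever $c$ is bounded below on $\Omega$. Neither case requires $T$ to have closed range or any cone to have interior points.
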